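# Implicit Geometric Regularization Provably Reconstructs Closed Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a network to vanish on a point cloud and to have unit gradient is a standard way to reconstruct a surface. The loss has many useless minimizers. Gropp et al. (2020) attributed its success to an implicit regularization by gradient descent, and proved this for a linear model and nearly planar data.

We prove it for every smooth, closed, connected hypersurface in any dimension. The input is a dense uniform sample without normals. The model is a wide Fourier-feature network of any depth, with small random output weights. When the Eikonal term is sampled near the data, gradient descent finds a consistent orientation and produces a zero level set isotopic to the surface, with no spurious components. The errors in position and normal decay faster than any power of the feature frequency. The orientation comes from the positive ground state of an explicit Schrödinger operator on the surface. The same mechanism operates when a fixed fraction of the Eikonal samples fills the ambient space.

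## 1 Introduction

A shape can be stored as the zero level set
$$\{x\in\mathbb R^d \mid f(x;\theta)=0\}$$
of a multilayer perceptron (MLP). Gropp et al. (2020) showed that $\theta$ can be learned from a raw point cloud by asking only that $f$ vanish on the points and that $\|\nabla_x f\|$ be close to one.

These requirements are far from determining a surface. Without input normals they do not even say which side of the data is the inside. A network could choose one side on one part of the shape and the opposite side elsewhere, joining the two by extra sheets. The thesis of Gropp et al. is that the optimizer avoids such solutions. They proved *plane reproduction* for the model $f(x)=w^Tx$ and left nonlinear models open.

A linear model has one gradient vector, so it makes one choice of sign. A nonlinear model makes a choice near every data point, and all these choices must agree. We show that gradient descent makes them agree on surfaces of arbitrary shape and topology. We call this property *surface reproduction*.

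Our contributions are:

- A proof that gradient descent from a random start reconstructs any smooth closed connected surface from unoriented points, with the correct topology (Theorem 1).
- An identification of the mechanism: early in training, the normal derivative of the network approaches a multiple of the ground state of a curvature-dependent Schrödinger operator (Theorem 2).
- An extension, valid near the surface, to mixtures of near-surface and uniform Eikonal samples (Theorem 3).

## 2 Method

**Data.** Let $\mathcal M\subset\mathbb R^d$, $d\ge2$, be a compact connected $C^\infty$ hypersurface without boundary, in the interior of a closed box or ball $\Omega$. Write $n$ for its outward unit normal and $s$ for its signed distance function, positive outside. Write $\mathrm{II}$ for the second fundamental form, positive on spheres, and $H=\operatorname{tr}\mathrm{II}$.

Let $\mathcal U_{\mathcal M}$ and $\mathcal U_\Omega$ be the uniform probability measures, and let $\beta\in[0,1)$. A cloud $\mathcal X=\{x_i\}_{i\in I}\subset\Omega$ and a distribution $\mathcal D$ on $\Omega$ form an *$(\varepsilon,\beta)$-sample* if, in Wasserstein-1 distance,

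- the empirical measure of $\mathcal X$ is within $\varepsilon$ of $\mathcal U_{\mathcal M}$, and
- $\mathcal D$ is within $\varepsilon$ of $(1-\beta)\,\mathcal U_{\mathcal M}+\beta\,\mathcal U_\Omega$.

Large uniform random clouds qualify, even with small noise and a small fraction of outliers. Narrow Gaussians around the data, truncated to $\Omega$, give $\beta=0$. The mixture used by Gropp et al. corresponds to $\beta=1/2$.

**Architecture.** We use $L\ge1$ hidden layers of width $m$. The first consists of Fourier features of frequency $\omega$ (Rahimi & Recht, 2007; Tancik et al., 2020):
$$y^1=\sqrt2\cos(\omega W^1x+b^1),\qquad y^l=\sigma\big(m^{-1/2}W^ly^{l-1}+b^l\big),\qquad f(x;\theta)=\frac{a^Ty^L}{\omega\sqrt m}.$$
The activation $\sigma$ is smooth, with bounded derivatives of every positive order. It is normalized so that $\mathbb E\sigma(Z)=0$ and $\mathbb E\sigma(Z)^2=1$ for a standard Gaussian $Z$. Softplus, tanh and sine qualify after shifting and scaling.

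Initially the entries of the $W^l$ are independent standard Gaussians, those of $b^1$ are independent and uniform on $[0,2\pi]$, and the other biases vanish. The output weights start at $a=\alpha\xi$, where $\xi\in\mathbb R^m$ has a density and $\alpha>0$ is small.

**Loss.** We take the form of the loss that Gropp et al. analyze, with squared errors and no normal term:
$$\ell(\theta)=\frac{\omega^2}{|I|}\sum_{i\in I}f(x_i;\theta)^2+\lambda\,\mathbb E_{x\sim\mathcal D}\big(\|\nabla_xf(x;\theta)\|^2-1\big)^2. \tag{1}$$
The factor $\omega^2$ makes $\lambda>0$ dimensionless. All parameters are trained by
$$\theta_{k+1}=\theta_k-\eta\nabla\ell(\theta_k). \tag{2}$$

**Why regularization is needed.** Suppose $\mathcal D$ is the empirical measure of $\mathcal X$. A sufficiently wide network can vanish on $\mathcal X$ with arbitrary prescribed unit gradients there. Every such assignment is a global minimum of (1), so the choice of the true normals must come from (2).

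## 3 Previous work and discussion

### 3.1 Theory of neural implicit surfaces

Plane reproduction was studied for the sign agnostic loss by Atzmon & Lipman (2020) and for the Eikonal loss by Gropp et al. (2020). Lipman (2021) describes limiting minimizers of a different, phase-transition loss. Yang et al. (2023) show that the unconstrained gradient flow of the Eikonal term can be unstable.

Krishnan & Duraiswami (2025) and Karki et al. (2026) give error bounds for a network that already fits well and has a non-degenerate gradient. Williams et al. (2021) use infinitely wide networks, but their input includes oriented normals. We know of no earlier proof that training with the Eikonal loss recovers general curved surfaces.

### 3.2 Spectral and provable reconstruction

Walder et al. (2005) and Alliez et al. (2007) compute implicit functions from unoriented points by solving eigenvalue problems. Huang et al. (2019) impose unit gradients at the data. The linearization of (2) at zero is an eigenvalue problem of this family, and Theorem 2 shows that its solution is correctly oriented. Singer & Wu (2011) orient manifolds with a leading eigenvector built from estimated tangent frames.

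Our kernel expansions are in the spirit of Coifman & Lafon (2006). Our final sign estimate is related to Kolluri's (2008) analysis of moving least squares. Purpose-built algorithms have guarantees under much weaker sampling assumptions (Amenta & Bern, 1999); our subject is what gradient descent does on (1).

### 3.3 Training dynamics

We borrow three ideas. Small initialization acts as a power iteration (e.g., Stöger & Soltanolkotabi, 2021). Hidden weights of wide networks move little (Chizat et al., 2019). Deep random networks have kernels given by Hermite expansions (Daniely et al., 2016). Our problem remains non-convex at infinite width, so the usual convergence argument for kernel regression does not apply.

## 4 Analysis of the nonlinear model and surface reproduction

**Theorem 1.** *Fix $\mathcal M,\Omega,L,\sigma,\lambda$ and $N\ge2$. There are $c_0,C,\omega_0>0$ such that for every $\omega\ge\omega_0$ there exist $\varepsilon>0$ and events $\mathcal G_m$ for the initial hidden weights, with $\mathbb P(\mathcal G_m)\to1$, having the following property.*

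*Let $m\ge1/\varepsilon$ and $0<\eta\le\varepsilon$, let $\mathcal G_m$ hold, and let $(\mathcal X,\mathcal D)$ be an $(\varepsilon,0)$-sample. For almost every $\xi$ and all sufficiently small $\alpha$, there are a sign and an iteration $k_0$ such that, for all $k_0\le k\le k_0+\omega^N/\eta$, the function $f=\pm f(\cdot;\theta_k)$ satisfies:*

1. *Its entire zero set in $\Omega$ is $\{y+\zeta(y)n(y)\mid y\in\mathcal M\}$, with $\zeta$ smooth and $|\zeta|\le\omega^{-N}$. This surface is isotopic to $\mathcal M$, and $f$ is negative inside it and positive outside it.*
2. *On $\mathcal M$ we have $|f|+\|\nabla f-n\|\le\omega^{-N}$.*
3. *Where $|s|\le c_0/\omega$ we have $|f-s|\le\omega^{-N}+C\omega s^2$.*

As in the linear case, the global sign is unavoidable, since $f$ and $-f$ have the same loss.

We first pass to a limiting flow. We then follow it through three stages: alignment with an eigenfunction, growth to unit gradient, and decay of the residual.

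### The wide limit

Put
$$h=1/\omega,\qquad \nu=d-1,\qquad F=\omega f,\qquad \rho=\|h\nabla F\|^2-1,\qquad \gamma=\frac1{2\lambda(1-\beta)},$$
and measure time by $t=4\lambda(1-\beta)h^\nu\eta k/|\mathcal M|$. The limit of $y^L(x)^Ty^L(y)/m$ at initialization is
$$K(x,y)=\kappa\Big(\frac{x-y}h\Big),\qquad \kappa(z)=\sum_{j\ge1}c_je^{-j\|z\|^2/2}, \tag{3}$$
where $(c_j)$ is a probability distribution with all moments finite (Appendix B). The limiting flow is
$$\partial_tF(x)=-h^{-\nu}\!\int_{\mathcal M}\!\big(\gamma KF+\rho\,h\nabla_yK\cdot h\nabla F\big)dy-c_\beta h^{1-d}\!\int_\Omega\!\rho\,h\nabla_yK\cdot h\nabla F\,dy, \tag{4}$$
with $c_\beta=\beta|\mathcal M|/((1-\beta)|\Omega|)$.

Setting $\rho=-1$ gives its linear part $A$. This is a self-adjoint trace-class operator on the reproducing kernel Hilbert space $\mathcal H$ of $K$. Let $\mu$ be the top of its spectrum. An *escape trajectory* is a smooth solution of (4), defined for all $t\in\mathbb R$, such that
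$$F(t)=e^{\mu t}E+O(e^{3\mu t})\qquad(t\to-\infty)$$
in every $C^r(\Omega)$, where $AE=\mu E$ and $E\neq0$.

**Proposition 1.** *Fix $h$ and $\beta$, and suppose $\mu>0$. There are events $\mathcal G_m$, with $\mathbb P(\mathcal G_m)\to1$, for which the following holds. Take a sequence of training problems with $m\to\infty$, $\eta\to0$, hidden weights in $\mathcal G_m$, and $(\varepsilon,\beta)$-samples with $\varepsilon\to0$. In each, let $\xi$ avoid a certain proper subspace determined by that problem. If the $\alpha$'s tend to zero fast enough, then after time shifts a subsequence of the trajectories converges to an escape trajectory. Convergence is in $C^1(\Omega)$, locally uniformly in $t\in\mathbb R$.*

The proof is in Appendix B. For the rest of this section $\beta=0$, and we study escape trajectories as $h\to0$. Constants are independent of $h$. How small $h$ must be may depend on the Sobolev index in use.

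### Change of variables

The right side of (4) depends only on the trace
$$w=(u,\varphi)=\big(F|_{\mathcal M},\,h\partial_nF|_{\mathcal M}\big).$$
For functions on $\mathcal M$, the symbols $\nabla$, $\operatorname{div}$ and $\Delta$ are intrinsic. Integration by parts gives
$$\dot w=-G\begin{pmatrix}\gamma u-h^2\operatorname{div}(\rho\nabla u)\\ \rho\varphi\end{pmatrix},\qquad G=\begin{pmatrix}Q&R\\R^*&P\end{pmatrix},\qquad \rho=\varphi^2+\|h\nabla u\|^2-1. \tag{5}$$
Here $Q,R,P$ have kernels $h^{-\nu}K$, $h^{1-\nu}\partial_{n(y)}K$ and $h^{2-\nu}\partial_{n(x)}\partial_{n(y)}K$. Since $G$ is positive semidefinite, the energy
$$\int_{\mathcal M}\big(\tfrac\gamma2u^2+\tfrac14\rho^2\big) \tag{6}$$
does not increase.

Write $\Lambda=-h^2\Delta$ and $B=\operatorname{diag}(\Lambda-\gamma,1)$. The linear part of (5) is $GB$. If $\mathrm{Tr}$ is the trace map, then $G=h^{-\nu}\mathrm{Tr}\,\mathrm{Tr}^*$ and $A=h^{-\nu}\mathrm{Tr}^*B\,\mathrm{Tr}$. Hence $\mathrm{Tr}$ identifies the eigenspaces of $A$ and $GB$ for nonzero eigenvalues.

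With $b_j=c_j(2\pi/j)^{\nu/2}$, define for $\tau\ge0$
$$q(\tau)=\sum_jb_je^{-\tau/2j},\qquad p(\tau)=\sum_jjb_je^{-\tau/2j},\qquad q_0=q(0),\quad p_0=p(0).$$
Since $\tau e^{-\tau/2j}\le2j/e$, we have
$$(\tau-\gamma)q(\tau)\le\frac2e\,p_0. \tag{7}$$
Thus tangential gradients grow strictly more slowly than normal ones. We also have
$$p(0)-p(\tau)\ge c\min(\tau,1),\qquad p'(0)=-q_0/2. \tag{8}$$

For integers $r\ge0$, let $\|g\|_r=\|(1-\Delta)^{r/2}g\|_{L^2}$ be the norm of $H^r(\mathcal M)$. Call a family of operators $T=T_h$ *admissible, with limit $V\in C^\infty(\mathcal M)$*, if

- $(1+\Lambda)^iT(1+\Lambda)^{i'}$ is uniformly bounded on $H^r$ for all $i,i',r\ge0$, and
- $Tg\to Vg$ in every $H^r$ for every smooth $g$.

**Lemma 1.** *We have*
$$Q=q(\Lambda)+hT_1,\qquad R=hT_2,\qquad P=p(\Lambda)+h^2T_3,$$
*where $T_1,T_2,T_2^*,T_3$ are admissible. The limit of $T_2$ and $T_2^*$ is $-q_0H/2$. The limit of $T_3$ is $q_0(H^2+2\|\mathrm{II}\|^2)/8$.*

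The proof is in Appendix A.

### The leading eigenfunction

On a compact connected manifold, the lowest eigenvalue of a Schrödinger operator with smooth potential is simple and has a strictly positive eigenfunction. Let $\psi>0$ be this ground state, of unit $L^2$ norm, for
$$-\Delta-\frac12\|\mathrm{II}\|^2-\frac{p_0-\gamma q_0}{4(p_0+\gamma q_0)}\,H^2. \tag{9}$$

**Theorem 2.** *As $h\to0$, $\mu=p_0+O(h^2)$. Let $(u,\varphi)$ be the trace of any corresponding eigenfunction, scaled so that $\|\varphi\|_0=1$ and $\int\varphi\ge0$. Then $(u,\varphi)\to(0,\psi)$ in every $H^r$.*

In particular, the normal derivative has one sign on all of $\mathcal M$. This step is where connectedness is used, and it is the source of the global orientation.

*Proof.* For $\mu'\ge0.9p_0$, Lemma 1 and (7) show that $U=(\mu'-Q(\Lambda-\gamma))^{-1}$ exists and is uniformly bounded on $H^r$. The equation $GBw=\mu'w$ is then equivalent to $u=UR\varphi$ and $T(\mu')\varphi=\mu'\varphi$, where
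$$T(\mu')=P+R^*(\Lambda-\gamma)UR=p(\Lambda)+h^2T_4,\qquad T_4=T_3+T_2^*(\Lambda-\gamma)UT_2.$$
The operator $T(\mu')$ is smoothing, self-adjoint on $L^2$, and norm-continuous in $\mu'$. Since $T_4$ is uniformly bounded, its largest eigenvalue $\bar\mu(\mu')$ is $p(0)+O(h^2)$.

By the intermediate value theorem $\bar\mu$ has a fixed point. Every fixed point is an eigenvalue of $A$, so $\mu\ge0.9p_0$ and $\mu$ is an eigenvalue of $T(\mu)$. If $\mu<\bar\mu(\mu)$, there would be a fixed point larger than $\mu$, which is impossible. Hence $\mu=\bar\mu(\mu)$, and $\varphi$ is a top eigenfunction of $T(\mu)$.

The eigenvalue equation now gives
$$\|(p(0)-p(\Lambda))\varphi\|_r\le C_rh^2\|\varphi\|_r.$$
By (8), the component of $\varphi$ on which $-\Delta\ge\Gamma$ has $H^r$ norm at most $C_r'\Gamma^{-1}\|\varphi\|_r$, provided $\Gamma\le h^{-2}$. Taking $\Gamma=2C_r'$ shows that $\|\varphi\|_r\le C_r''\|\varphi\|_0$. Thus $\varphi$ is precompact in every $H^r$, and $u=O(h)$ in every $H^r$.

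For smooth $g$ we have $Ug\to g/(p_0+\gamma q_0)$. Therefore $T_4g\to Vg$, where
$$V=\frac{q_0}8\big(H^2+2\|\mathrm{II}\|^2\big)-\frac{\gamma q_0^2H^2}{4(p_0+\gamma q_0)}.$$
The function $\varphi$ minimizes $h^{-2}\langle(p(0)-T(\mu))g,g\rangle$ over unit vectors $g$. By (8), each limit point of $\varphi$ minimizes $\int(\frac{q_0}2\|\nabla g\|^2-Vg^2)$. This is $q_0/2$ times the quadratic form of (9), so the limit point is $\psi$. ∎

Using a time shift and a change of sign, we normalize each escape trajectory so that the trace of $E$ is as in Theorem 2.

### Growth to unit gradient

At $h=0$ and $u=0$, equation (5) reduces to $\dot\varphi=p_0\varphi(1-\varphi^2)$. Its relevant solution is
$$\chi(t,y)=\frac{e^{p_0t}\psi(y)}{\sqrt{1+e^{2p_0t}\psi(y)^2}}.$$
Because $\psi>0$, we have $\chi(t)\to1$ in $C^\infty$ as $t\to\infty$. The next lemma justifies this approximation. We state it abstractly because it is used again in Section 5.

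**Lemma 2.** *For each $h$, let $w$ solve $\dot w=\mathsf Aw+\mathsf N(w,w,w)$ on $\mathbb R$ in a Banach space. Assume that $\mathsf N$ is trilinear and uniformly bounded, and that $\|e^{t\mathsf A}\|\le Ce^{2p_0t}$ for $t\ge0$. Assume $w=e^{\mu t}E+O_h(e^{3\mu t})$ as $t\to-\infty$, with $\mathsf AE=\mu E$, $\|E\|\le C$ and $\mu\to p_0$.*

*Let $W$ solve the same equation up to an error that tends to zero locally uniformly in $t$. Assume $\|W(t)\|\le C\min(1,e^{p_0t})$ and*
$$\limsup_{h\to0}\|W(t)-e^{p_0t}E\|\le Ce^{3p_0t}\qquad(t\le0).$$
*Then $\|w(t)\|\le Ce^{\mu t}$ for $t\le-t_0$, with $C,t_0$ independent of $h$. Moreover, $\|w-W\|\to0$ locally uniformly in $t$.*

*Proof.* Since $3\mu>2p_0$, Duhamel's formula holds from $-\infty$:
$$w(t)-e^{\mu t}E=\int_{-\infty}^te^{(t-t')\mathsf A}\,\mathsf N(w,w,w)(t')\,dt'.$$
As long as $\|w\|\le(\|E\|+1)e^{\mu t}$, the right side is at most $Ce^{3\mu t}$. By continuity, both bounds hold up to a time $-t_0$ independent of $h$.

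Fix $T$ and $t_1>t_0$. At time $-t_1$ we have $\|w-W\|\le Ce^{-3p_0t_1}+o(1)$. While $\|w-W\|\le1$ and $t\le T$, the time integral of $(\|w\|+\|W\|)^2$ is bounded independently of $t_1$ and $h$. Gronwall's inequality gives
$$\sup_{[-t_1,T]}\|w-W\|\le C_Te^{2p_0t_1}\big(e^{-3p_0t_1}+o(1)\big).$$
For large $t_1$ and small $h$ this is below one, so the estimate holds on the whole interval. Let $h\to0$ and then $t_1\to\infty$. ∎

We apply the lemma to (5) with the Hilbert norm
$$\|w\|_r^2=\|(1+\Lambda)^{1/2}u\|_r^2+\|\varphi\|_r^2,\qquad r>\nu/2+1.$$
This norm controls $u$, $h\nabla u$ and $\varphi$ in the algebra $H^r$. Also, $(1+\Lambda)^{-1/2}h\operatorname{div}$ is uniformly bounded on $H^r$. By Lemma 1, the cubic part of (5) is therefore uniformly bounded.

The linear part is $\operatorname{diag}(q(\Lambda)(\Lambda-\gamma),p(\Lambda))+O(h)$. By (7), its semigroup has norm at most $e^{(p_0+Ch)t}$. Theorem 2 and Lemma 1 show that $W=(0,\chi)$ meets the remaining hypotheses. Hence, for every $r$,
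$$\|w(t)-(0,\chi(t))\|_r\to0\quad\text{locally uniformly in }t. \tag{10}$$

### Decay of the residual

Let $\mathcal I_h=[h^{-1/2},\,h^{-1/2}+2h^{-N}]$.

**Lemma 3.** *For $t\in\mathcal I_h$ we have $|F|+\|h\nabla F-n\|\le Ch^{N+2}$ on $\mathcal M$. Furthermore,*
$$F(t,x)=h^{-\nu}\int_{\mathcal M}\big(KJ_0+h\nabla_yK\cdot J\big)\,dy, \tag{11}$$
*where $J_0\to0$ and $J\to n/p_0$ uniformly on $\mathcal I_h\times\mathcal M$.*

*Proof.* Fix $r>\nu/2+1$, and put $r'=2r+2N+2$ and $v=w-(0,1)$. By Lemma 1,
$$\dot v=-Dv+O(h)v+\mathsf N_2(v),\qquad D=\operatorname{diag}\big(\gamma q(\Lambda),2p(\Lambda)\big),$$
where $\mathsf N_2$ collects the quadratic and cubic terms. The Sobolev product inequality gives $\|\mathsf N_2(v)\|_i\le C\|v\|_r\|v\|_i$ for $i\in\{r,r'\}$ whenever $\|v\|_r\le1$.

We have $D\ge0$, and $D\ge c$ on the spectral subspace $\Lambda\le1$. The complementary component of $v$ has $r$-norm at most $h^{r'-r}\|v\|_{r'}$. So when $h$ and $\|v\|_r$ are small,
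$$\frac d{dt}\|v\|_{r'}^2\le C(h+\|v\|_r)\|v\|_{r'}^2,\qquad \frac d{dt}\|v\|_r^2\le-2c\|v\|_r^2+Ch^{2(r'-r)}\|v\|_{r'}^2. \tag{12}$$

Let $\delta>0$ be small. By (10), for every large fixed $T$ we have $\|v(T)\|_{r'}\le\delta$ once $h$ is small. While $\|v\|_{r'}\le2\delta$, the second inequality in (12) gives
$$\|v(t)\|_r\le\delta e^{-c(t-T)}+Ch^{r'-r}.$$
For $t\le h^{-1/2}$ this implies $\int_T^t(h+\|v\|_r)\le C\delta+Ch^{1/2}$. The first inequality in (12) then keeps $\|v\|_{r'}$ strictly below $2\delta$. Hence these bounds hold on all of $[T,h^{-1/2}]$, and $\|v(h^{-1/2})\|_r\le Ch^{r'-r}$.

From then on, monotonicity of (6) gives $\|u\|_{L^2}+\|\rho\|_{L^2}\le Ch^{r'-r}$. By Lemma 1, the operators in (5) gain $r$ derivatives at a cost of $Ch^{-r}$. Thus $\|\dot v\|_r\le Ch^{r'-2r}=Ch^{2N+2}$ while $\|v\|_r\le1$. Integrating gives $\|v\|_r\le Ch^{N+2}$ on $\mathcal I_h$, which proves the first claim.

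Integrating (4) in time gives (11) with
$$J_0=-\gamma\int_{-\infty}^tu\,dt',\qquad J=-\int_{-\infty}^t\rho\,(h\nabla u+\varphi n)\,dt'.$$
Times before $-T$ contribute $O(e^{-\mu T})$ by Lemma 2. Times after $T$ contribute $O(\delta)+o(1)$ by the bounds above. On $[-T,T]$ we use (10). The claim follows because
$$\int_{\mathbb R}(1-\chi^2)\chi\,dt=\int_{\mathbb R}\dot\chi\,dt/p_0=1/p_0.\qquad∎$$

### The zero level set

**Lemma 4.** *There is $c_0>0$ such that, for small $h$ and $t\in\mathcal I_h$, the function $f=hF$ satisfies:*

- *$\nabla f\cdot\nabla s\ge2/3$ where $|s|\le c_0h$;*
- *$sf>0$ at all points of $\Omega$ with $|s|\ge c_0h$;*
- *$\|\nabla^2f\|\le C/h$.*

*Proof.* The area of $\mathcal M$ in a ball of radius $\tau$ is at most $C\tau^\nu$. With (11), this gives the Hessian bound. Rescaling about $y\in\mathcal M$ and using dominated convergence gives
$$F\big(t,y+hzn(y)\big)\to g(z)=p_0^{-1}\sum_jjb_j\,z\,e^{-jz^2/2}. \tag{13}$$
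The convergence is in $C^1$ for $|z|\le1$, uniformly in $y$ and $t$. Since $g'(0)=1$, we may choose $c_0\le1$ with $g'\ge3/4$ on $[-c_0,c_0]$. This proves the first claim.

Now take $x\in\Omega$ with $s=s(x)\ge c_0h$; the interior case is symmetric. Put $\Theta(y)=\|x-y\|^2-s^2\ge0$. For some fixed $r_0>0$, the ball of radius $r_0$ centered at $y-r_0n(y)$ lies inside $\mathcal M$ for every $y\in\mathcal M$. Hence $\|x-y+r_0n(y)\|\ge s+r_0$, and so
$$(x-y)\cdot n(y)\ge s-\frac{\Theta}{2r_0}.$$
We also have $\|x-y\|\le s+\Theta/(2s)$.

Let $h_j=h/\sqrt j$, and let $\langle\cdot\rangle_j$ be the average over $\mathcal M$ with weight $e^{-\Theta/2h_j^2}$. The $j$-th Gaussian in (3) contributes to (11) a positive multiple of $c_j$ times
$$p_0\big\langle(x-y)\cdot J+hJ_0/j\big\rangle_j\ \ge\ s-\delta s-\delta h-\Big(\frac1{2r_0}+\frac\delta{2s}\Big)\langle\Theta\rangle_j, \tag{14}$$
where $\delta\to0$ by Lemma 3.

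Near a closest point $y_0$ to $x$ we have $\Theta\le C\|y-y_0\|^2$. Hence $\int e^{-\Theta/2h_j^2}\ge ch_j^\nu$. The area bound gives $\int e^{-\Theta/4h_j^2}\le C(s+h_j)^\nu$. By Jensen's inequality and $s/h_j\ge c_0$,
$$\langle\Theta\rangle_j\le4h_j^2\log\big\langle e^{\Theta/4h_j^2}\big\rangle_j\le4h_j^2\log\big(C(1+s/h_j)^\nu\big)\le Chs.$$
So (14) is at least $s(1-C\delta-Ch)>0$, uniformly in $j$. ∎

*Proof of Theorem 1.* Fix $h$ so small that Theorem 2 and Lemmas 3 and 4 apply to every normalized escape trajectory. Also require that $\omega^N/\eta$ iterations last at most $h^{-N}$ in the time $t$.

Consider a smooth $f$ sufficiently close in $C^1(\Omega)$ to $hF(t)$, with $t\in\mathcal I_h$. By Lemma 4 and compactness, $f$ has the sign of $s$ where $|s|\ge c_0h$. Along each normal segment in the band $|s|\le c_0h$, it increases with slope at least $1/2$.

Each segment therefore contains exactly one zero. Its height $\zeta(y)$ is smooth by the implicit function theorem, and $|\zeta(y)|\le2|f(y)|$. Scaling $\zeta$ to zero is an isotopy. Lemma 3 now gives conclusions 1 and 2. Taylor's formula for $hF(t)$ gives conclusion 3.

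Suppose no $\varepsilon$ works. Then there is a sequence as in Proposition 1 along which the conclusions fail, and its $\alpha$'s can be chosen as small as we like. After time shifts and sign changes, a subsequence converges to a normalized escape trajectory, uniformly on $\mathcal I_h$. This contradicts the preceding argument. ∎

## 5 Sampling the ambient space

We now allow a fixed fraction $\beta$ of the Eikonal samples to be uniform in $\Omega$. In (4) they add a term of size $h$. This exceeds the scale $h^2$ at which the ground state is selected, so the orientation needs a further argument.

**Theorem 3.** *Fix $\beta\in(0,1)$ and $\delta>0$. Take the hypotheses and quantifiers of Theorem 1, with $(\varepsilon,\beta)$-samples and with $\omega_0$ depending also on $\beta$ and $\delta$. Then for $k_0\le k\le k_0+\omega^{d-1}/\eta$, the zero set of $f$ in the band $|s|\le c_0/\omega$ is a smooth normal graph over $\mathcal M$ of height at most $\delta/\omega$. Moreover, $\|\nabla f-n\|\le\delta$ on $\mathcal M$.*

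*Proof.* Write $A=A_{\mathcal M}+c_\beta hA_\Omega$, where $A_\Omega F=h^{-d}\int_\Omega h\nabla_yK\cdot h\nabla F$. Let $Y$ be $C^1(\Omega)$ with the norm $\sup(|F|+\|h\nabla F\|)$. The operators $A_{\mathcal M}$ and $A_\Omega$ and the cubic part of (4) are uniformly bounded on $Y$. By Plancherel's theorem, $\|A_\Omega\|_{\mathcal H}\le\sup_v\|v\|^2\hat\kappa(v)$.

*The eigenfunction.* For $\mu'\ge0.9p_0$, the equation $AE=\mu'E$ is equivalent to
$$\mu'E=(1-c_\beta hA_\Omega/\mu')^{-1}A_{\mathcal M}E. \tag{15}$$
This is the eigenvalue problem of Section 4 with $K$ replaced by the symmetric kernel $\sum_{i\ge0}(c_\beta h/\mu')^iA_\Omega^iK$.

Near $\mathcal M\times\mathcal M$, the kernel $A_\Omega^iK$ equals $\kappa_i((x-y)/h)$, where $\hat\kappa_i(v)=\|v\|^{2i}\hat\kappa(v)^{i+1}$. The error is smaller than every power of $h$, with all derivatives, because $\kappa$ is a Schwartz function and $\mathcal M$ avoids $\partial\Omega$. By the bound on $\mathcal H$, the tail $i\ge i_0$ is $O(h^{i_0-r})$ in $C^r$. By Appendix A, the terms with $i\ge2$ thus add $h^2$ times an admissible family to each block of $G$.

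The term $i=1$ adds $h$ times an admissible family, which suffices for $Q$ and $R$. For $P$, note that $\kappa_1$ is a rapidly convergent sum of Laplacians of Gaussians. For each summand, the normal block has the same leading kernel as a linear combination of $e^{-\tau\Lambda}$ and $\Lambda e^{-\tau\Lambda}$, for some $\tau>0$. By Appendix A, the normal block of $\kappa_1$ is $\tilde p(\Lambda)$ plus $h$ times an admissible family, with $\tilde p$ and $\tilde p'$ bounded.

So the decomposition in Lemma 1 holds, uniformly in $\mu'$, with $p$ replaced by $p+c_\beta h\tilde p/\mu'$. The new function satisfies the inequality in (8), and its value and derivative at zero change by $O(h)$. The proof of Theorem 2 uses only these properties. It gives $\mu\to p_0$, and shows that the normalized trace of $E$ tends to $(0,\psi)$, where $\psi>0$ is the ground state for some smooth potential.

Define $\mathsf D[g]=p_0^{-1}h^{1-\nu}\int_{\mathcal M}g\,\partial_{n(y)}K\,dy$. Then (15) gives $\|E-\mathsf D[\psi]\|_Y\to0$.

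*The semigroup.* First replace $\mathcal M$ by a hyperplane, take $h=1$, and omit $A_\Omega$. The Fourier transform diagonalizes the linear trace equation, with multipliers $(\|v\|^2-\gamma)q(\|v\|^2)$ and $p(\|v\|^2)$. Both are Schwartz functions bounded above by $p_0$. Hence $(e^{tA}-1)F$ is bounded in $C^1$ by $C(1+t)^Ce^{p_0t}$ times the supremum of $(u,\nabla u,\varphi)$.

For fixed $t$, the same bound holds for $\limsup_{h\to0}\|e^{tA}-1\|_Y$ on the curved surface. To see this, take functions of unit norm and points where the values are to be bounded. The exponential series converges uniformly in $h$, so it suffices to pass to the limit term by term.

If the points are at distance much larger than $h$ from $\mathcal M$, every term tends to zero. Otherwise, rescale about the points and take weak-$*$ limits of the traces. Every term then converges to its flat counterpart.

Choose $t_2$ with $1+C(1+t_2)^Ce^{p_0t_2}<e^{2p_0t_2}$. Iterating over intervals of length $t_2$ gives $\|e^{tA}\|_Y\le Ce^{2p_0t}$ for all $t\ge0$ and small $h$.

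*Growth.* By Lemma 1, the trace of $W=\mathsf D[\chi]$ tends to $(0,\chi)$. So $W$ solves (4) up to $o(1)$ in $Y$. Lemma 2 gives $\|F-W\|_Y\to0$ locally uniformly in $t$.

For large $t$, $W$ is as close to $\mathsf D[1]$ as we wish. The function $\mathsf D[1]$ satisfies (13), and its trace tends to $(0,1)$. The stated window has bounded length in $t$. We conclude with the normal-segment argument and Proposition 1, as in Theorem 1. ∎

## 6 Conclusions

Gradient descent on the Eikonal loss reproduces arbitrary smooth closed connected surfaces from unoriented points. The loss amplifies normal gradients faster than tangential ones. The fastest mode has one sign because it approximates a ground state. The nonlinear dynamics preserves this sign while driving the gradient to unit length.

The result has several limitations:

- It concerns the smooth loss (1), full-batch descent, a Fourier first layer and small output weights. The experiments of Gropp et al. use a non-smooth variant of the loss, Adam, and geometric initialization.
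- The network is so wide that its hidden layers barely move.
- The sample must be nearly uniform, and we give no explicit bound on the required width or sample size.
- The guarantees hold on long finite time windows, and $f$ approximates the signed distance only near the surface.
- For $\beta>0$ we do not exclude extra components away from the surface.

Non-uniform samples and the behavior near the medial axis are natural next questions.

## References

Alliez, P., Cohen-Steiner, D., Tong, Y., Desbrun, M. Voronoi-based variational reconstruction of unoriented point sets. *SGP*, 2007.

Amenta, N., Bern, M. Surface reconstruction by Voronoi filtering. *Discrete Comput. Geom.*, 1999.

Atzmon, M., Lipman, Y. SAL: Sign agnostic learning of shapes from raw data. *CVPR*, 2020.

Berline, N., Getzler, E., Vergne, M. *Heat Kernels and Dirac Operators*. Springer, 1992.

Chizat, L., Oyallon, E., Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

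Coifman, R., Lafon, S. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.

Daniely, A., Frostig, R., Singer, Y. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

Gropp, A., Yariv, L., Haim, N., Atzmon, M., Lipman, Y. Implicit geometric regularization for learning shapes. *ICML*, 2020.

Huang, Z., Carr, N., Ju, T. Variational implicit point set surfaces. *ACM Trans. Graph.*, 2019.

Karki, S., Krishnamurthy, A., Ganapathysubramanian, B. Neural geometry for PDEs: Regularity, stability, and convergence guarantees. arXiv:2602.02271, 2026.

Kolluri, R. Provably good moving least squares. *ACM Trans. Algorithms*, 2008.

Krishnan, M., Duraiswami, R. ViscoReg: Neural signed distance functions via viscosity solutions. arXiv:2507.00412, 2025.

Lipman, Y. Phase transitions, distance functions, and implicit neural representations. *ICML*, 2021.

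Rahimi, A., Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Singer, A., Wu, H.-T. Orientability and diffusion maps. *Appl. Comput. Harmon. Anal.*, 2011.

Stöger, D., Soltanolkotabi, M. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

Tancik, M., et al. Fourier features let networks learn high frequency functions in low dimensional domains. *NeurIPS*, 2020.

Walder, C., Chapelle, O., Schölkopf, B. Implicit surface modelling as an eigenvalue problem. *ICML*, 2005.

Williams, F., Trager, M., Bruna, J., Zorin, D. Neural splines: Fitting 3D surfaces with infinitely-wide neural networks. *CVPR*, 2021.

Yang, H., Sun, Y., Sundaramoorthi, G., Yezzi, A. StEik: Stabilizing the optimization of neural signed distance functions and finer shape representation. *NeurIPS*, 2023.

## A Kernel expansions

**Local operators.** Call a family *local* if, after a partition of unity, it has the coordinate form
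$$Tg(x)=\int\mathsf a(h,x,z)\,g(x+hz)\,dz.$$
Here the amplitude $\mathsf a$ is smooth up to $h=0$ and decreases rapidly in $z$, with all its derivatives. We allow remainders whose kernels can be made $O(h^i)$ in $C^r$ for any prescribed $i$ and $r$.

By Minkowski's inequality, a local family is uniformly bounded on $H^r$. On smooth functions it converges to multiplication by $\int\mathsf a(0,x,z)\,dz$. The class is closed under adjoints and under composition with $h\partial$ on either side. Hence local families are admissible. If $\mathsf a$ vanishes to order $i$ at $h=0$, then $h^{-i}T$ is local by Taylor's formula.

The blocks of $G$ built from any Schwartz function are local. Indeed, for a parametrization $X$ of $\mathcal M$, the quotient $(X(x+hz)-X(x))/h$ is smooth and comparable in norm to $z$, and its derivatives grow polynomially in $z$.

We also use the heat kernel expansion (Berline et al., 1992, Theorem 2.30). Let $\operatorname{dist}$ be geodesic distance. Near the diagonal, the kernel of $e^{-\Lambda/2}$ is asymptotic, with all derivatives, to
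$$(2\pi h^2)^{-\nu/2}e^{-\operatorname{dist}^2/2h^2}\sum_{i\ge0}h^{2i}u_i(x,y),$$
where the $u_i$ are smooth and $u_0=1+O(\operatorname{dist}^2)$. Away from the diagonal it is smaller than every power of $h$. In particular, $e^{-\Lambda/2}$ is local.

*Proof of Lemma 1.* First let $\kappa(z)=e^{-\|z\|^2/2}$. With $z=(x-y)/h$, the kernels of $Q,R,P$ are $h^{-\nu}\kappa(z)$ times
$$1,\qquad z\cdot n(y),\qquad n(x)\cdot n(y)-(z\cdot n(x))(z\cdot n(y)).$$
On $\mathcal M$ we have
$$\|x-y\|^2=\operatorname{dist}^2+O(\operatorname{dist}^4),\qquad n(x)\cdot n(y)=1+O(\operatorname{dist}^2),$$
and $(x-y)\cdot n=O(\operatorname{dist}^2)$ for the normal at either point. So the amplitude of $R$ vanishes at $h=0$. The amplitudes of $Q$ and $P$ differ from that of $(2\pi)^{\nu/2}e^{-\Lambda/2}$ by $O(h^2)$. This gives the decomposition.

To find the limits, apply the operators to the constant $1$. Write $y=x+v-\phi(v)n(x)$, with $v$ tangent at $x$ and $\phi=\frac12\mathrm{II}(v,v)+O(\|v\|^3)$. Then
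$$n(y)\,dy=(n(x)+\nabla\phi)\,dv,\qquad \|x-y\|^2=\|v\|^2+\phi^2.$$
For a standard Gaussian $Z$ in the tangent space, this yields
$$R1=(2\pi)^{\nu/2}\Big(-\frac h2\,\mathbb E\,\mathrm{II}(Z,Z)+o(h)\Big),\qquad P1=(2\pi)^{\nu/2}\Big(1+\frac{h^2}8\,\mathbb E\,\mathrm{II}(Z,Z)^2+o(h^2)\Big).$$
The two expectations are $H$ and $H^2+2\|\mathrm{II}\|^2$.

For the kernel (3), apply this with $h/\sqrt j$ in place of $h$ and sum over $j$. The three blocks acquire the weights $c_jj^{-\nu/2}$, $c_jj^{(1-\nu)/2}$ and $c_jj^{1-\nu/2}$. All bounds grow at most polynomially in $j$, so the sums converge and give the stated limits. ∎

## B From finite networks to the limiting flow

In this appendix $h$ is fixed and constants may depend on it. Let $\vartheta$ denote the hidden parameters, and put $\Phi_\vartheta=m^{-1/2}y^L$. Then $F=a^T\Phi_\vartheta$. Let $K_m(x,y)=\Phi_{\vartheta_0}(x)^T\Phi_{\vartheta_0}(y)$, and write $z^l$ for the preactivations.

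**The kernel.** The first layer has mean kernel $e^{-\|x-y\|^2/2h^2}$. Each later layer transforms a correlation $\tau$ into $\sum_j\sigma_j^2\tau^j$, where the $\sigma_j$ are the normalized Hermite coefficients of $\sigma$. By our assumptions, $(\sigma_j^2)$ is a probability distribution on $j\ge1$ with all moments finite. Composition preserves this property, which gives (3).

Conditionally on the previous layer, each spatial derivative $\partial z_i^l$, of any order including zero, is a centered Gaussian of variance $\|\partial y^{l-1}\|^2/m$. By induction, all moments of all derivatives of $y_i^l$ and $z_i^l$ are bounded uniformly in $m$ and $x$. By Sobolev embedding, so are the moments of their $C^r(\Omega)$ norms.

Conditional Chebyshev inequalities give $K_m\to K$ pointwise in probability. The moment bounds upgrade this to convergence in every $C^r(\Omega\times\Omega)$.

Using also the standard norm bound for Gaussian matrices, we can choose events $\mathcal G_m$, of probability tending to one, along which
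$$K_m\to K\text{ in }C^\infty,\qquad \|W^l\|_{\rm op}\le3\sqrt m,\qquad \max_i\sup_\Omega\|\nabla z_i^l\|\le m^{1/4}.$$

**Stability of the features.** On $\mathcal G_m$, for $\|\vartheta-\vartheta_0\|\le1$, we claim
$$\|D_\vartheta\Phi\|+\|D_\vartheta\nabla_x\Phi\|\le Cm^{-1/4}. \tag{16}$$
Let a dot denote differentiation in a unit direction of $\vartheta$. The layer recursion gives $\|y^l\|+\|\nabla y^l\|\le C\sqrt m$ and $\|\dot z^l\|+\|\dot y^l\|\le C$.

We prove $\|\nabla\dot y^l\|\le Cm^{1/4}$ by induction. The bound for layer $l-1$ gives $\|\nabla\dot z^l\|\le Cm^{1/4}$; for $l=1$ this is immediate. Integrating from $\vartheta_0$ gives $\max_i\|\nabla z_i^l\|\le Cm^{1/4}$ on the unit ball. The identity
$$\nabla\dot y_i^l=\sigma''\dot z_i^l\nabla z_i^l+\sigma'\nabla\dot z_i^l$$
completes the induction, with $\sqrt2\cos$ in place of $\sigma$ when $l=1$. Dividing by $\sqrt m$ proves (16).

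*Proof of Proposition 1.* In the time $t$, iteration (2) is gradient descent with a step $\hat\eta\to0$ on
$$\mathcal E=h^{-\nu}|\mathcal M|\Big(\frac\gamma2\,\mathbb E_{\mathcal X}F^2+\frac1{4(1-\beta)}\,\mathbb E_{\mathcal D}\rho^2\Big).$$
At $\vartheta_0$ this is a constant, minus $\frac12a^TA_ma$, plus a quartic form in $a$. The matrices $A_m$ and the quartic forms are uniformly bounded.

*The spectrum.* Each $\operatorname{tr}A_m^i$ is an $i$-fold integral of products of $K_m$ and its derivatives against the sampling measures. Hence $\operatorname{tr}A_m^i\to\operatorname{tr}A^i$. The measures placing mass $\tau^2$ at each eigenvalue $\tau$ therefore converge weakly. It follows that the largest eigenvalue $\mu_m$ tends to $\mu>0$.

Let $\Pi$ project onto the top eigenspace of $A_m$. The excluded subspace is $\ker\Pi$. Put $\hat a=\Pi\xi/\|\Pi\xi\|$.

*Escape from zero.* Choose $\mu'\in[\mu_m/2,\mu_m)$ above all other eigenvalues, and set
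$$S_k=\alpha\|\Pi\xi\|(1+\hat\eta\mu_m)^k,\qquad S_k'=\alpha\|\xi\|(1+\hat\eta\mu')^k,\qquad \bar S_k=S_k+S_k'.$$
We claim that, while $\bar S_k$ is below a small constant,
$$\|\vartheta_k-\vartheta_0\|\le Cm^{-1/4}\bar S_k^2,\qquad \|a_k-S_k\hat a\|\le S_k'+C\bar S_k^3. \tag{17}$$

Assume inductively that $\|a_i\|\le2\bar S_i$ for $i<k$. By (16), $\|\nabla_\vartheta\mathcal E\|\le Cm^{-1/4}\|a_i\|^2$. Since $\bar S_i\le\bar S_k(1+\hat\eta\mu_m/2)^{i-k}$, summing gives the first bound. Consequently
$$a_{i+1}=(1+\hat\eta A_m)a_i+O(\hat\eta\bar S_i^3).$$
The accumulated error is at most $C\sum_{i<k}\hat\eta(1+\hat\eta\mu_m)^{k-1-i}\bar S_i^3\le C\bar S_k^3$. This proves (17) and closes the induction.

Put the origin of time at the first $k_*$ with $S_{k_*}\ge1$. For a fixed problem, $k_*\to\infty$ and $S'_{k_*}\to0$ as $\alpha\to0$. So if the $\alpha$'s decrease fast enough, then $\hat\eta k_*\to\infty$ and $S'_{k_*}\to0$ along the sequence. For some fixed $t_0$ and every $t\le-t_0$, (17) becomes
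$$\|a(t)-e^{\mu t}\hat a\|\le Ce^{3\mu t}+o(1). \tag{18}$$

*Later times.* Since $\rho(\rho+1)\ge-1/4$, we always have $a^T\nabla_a\mathcal E\ge-C$. Therefore
$$\|a_{k+1}\|^2\le\|a_k\|^2+2C\hat\eta+\hat\eta^2\|\nabla_a\mathcal E\|^2.$$
While $a$ is bounded and $\|\vartheta-\vartheta_0\|\le1$, the last gradient is bounded, and $\vartheta$ has speed $O(m^{-1/4})$. Thus on each bounded time interval $a$ stays bounded and $\|\vartheta-\vartheta_0\|\to0$.

*The limit.* The functions $a(t)^T\Phi_{\vartheta_0}$, interpolated linearly in time, are locally bounded and equi-Lipschitz in $t$ with values in every $C^r(\Omega)$. By (16), they differ from $F(t)$ by $o(1)$ in $C^1$. The Arzelà–Ascoli theorem gives a subsequence that converges for all $t\in\mathbb R$.

Pair the update for $a$ with $\Phi_{\vartheta_0}(x)$. Since $K_m\to K$ and the sampling measures converge weakly, the limit solves (4).

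Along a further subsequence, $\hat a^T\Phi_{\vartheta_0}$ converges to a function $E$ with $AE=\mu E$. It is nonzero, because $\hat a^TA_m\hat a=\mu_m$ would otherwise tend to zero. By (18), the limit is an escape trajectory. ∎
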